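# THE COST OF FLATTENING FLAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flags, or nested sequences of $L$ subspaces, are used to compare the hierarchies of modes of dynamical operators. Stacking the $L$ orthogonal projectors places a flag in Euclidean space. This enables kernel methods, but replaces shortest paths through flags by chords. We determine what this replacement costs and how much another feature map could save. Fix the dimensions of the subspaces, and measure geodesic distance along the embedded manifold. As $L\to\infty$, the projector embedding has distortion $(1+o(1))\sqrt{\log L}$, uniformly in all dimensions. Every map into a Hilbert space has distortion at least $(1/\sqrt2-o(1))\sqrt{\log L}$, and at least $(1-o(1))\sqrt{\log L}$ when all dimension increments are superpolynomial in $L$. In the worst case over dimensions, the projector embedding is therefore asymptotically optimal, including the constant. We also identify what chords miss. Adding an explicit multiscale current to the squared chordal distance gives the squared geodesic distance up to universal factors.

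## 1 INTRODUCTION

Many data sets consist of points on a curved space, while most tools for analyzing them expect vectors. A common remedy is to embed the space and measure chords. For subspaces of one dimension this is nearly free: the chordal distance replaces each principal angle by its sine, and so loses at most a factor $\pi/2$.

*Comparing Dynamical Operators with Flags* (Anonymous, 2027) extends this remedy to hierarchies. It represents an operator by $L$ nested invariant subspaces, ordered by persistence, and sums their squared chordal distances. Its Proposition 1 shows that the resulting distance is Euclidean and gives positive definite Gaussian kernels. We ask how much of the curved geometry is lost in this step, and whether a better embedding could retain it.

Geodesic Gaussian kernels cannot be positive definite at every bandwidth on a curved manifold (Feragen et al., 2015; Jayasumana et al., 2015). This excludes exact embeddings, but allows a constant loss. Mataigne et al. (2024) compare geodesic and Frobenius distances on Stiefel manifolds. For flags, Lim & Ye (2024) minimize the dimension of an equivariant embedding, and Ye et al. (2022) describe the geodesics of the canonical metric, which weights all pairs of levels equally. Nested projectors induce a different metric, in which a pair of levels is weighted by its separation. We know of no earlier distortion lower bound for this metric that grows with $L$.

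Our proofs adapt three ideas from other fields. The first is the determinant obstruction for almost commuting unitaries (Voiculescu, 1983; Exel & Loring, 1989). The second is Fourier analysis on a torus as a way to rule out embeddings (Khot & Naor, 2006). The third is the integer flow of a banded unitary, together with the factorization of flow-free unitaries into two block diagonal ones (Kitaev, 2006; Gross et al., 2012).

**Contributions.** For flags of a fixed signature, with the geodesic distance induced by nested projectors, we prove the following. (1) Every Hilbert space embedding has distortion $\Omega(\sqrt{\log L})$. (2) An explicit formula gives the geodesic distance up to universal factors. (3) The projector embedding has distortion $(1+o(1))\sqrt{\log L}$. Thus, as $L\to\infty$, it can be improved by at most a factor $\sqrt2+o(1)$ for any signature, and by at most $1+o(1)$ in the worst case over signatures.

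We state the results in sec. 2 and discuss their scope in sec. 3. The appendices contain complete proofs.

## 2 METHODS

### 2.1 CHORDS AND GEODESICS BETWEEN FLAGS

Fix a signature $\boldsymbol n=(n_1,\dots,n_L)$ with $0<n_1<\dots<n_L<d$. Let $\mathrm{Fl}(\boldsymbol n;d)$ be the manifold of flags $\mathcal F=(\mathcal V_1\subset\dots\subset\mathcal V_L)$ in $\mathbb R^d$ with $\dim\mathcal V_\ell=n_\ell$. Write $\Pi_\ell$ for the orthogonal projector onto $\mathcal V_\ell$, with $\Pi_0=0$ and $\Pi_{L+1}=I$. The *layers* of $\mathcal F$ are the ranges of $P_a=\Pi_{a+1}-\Pi_a$, for $0\le a\le L$. Primes refer to a second flag.

**Definition 1** (Chordal and geodesic distances). The projector embedding and chordal distance of Anonymous (2027) are
$$\Phi(\mathcal F)=\tfrac1{\sqrt2}(\Pi_1,\dots,\Pi_L),\qquad d_{\mathcal{FL}}(\mathcal F,\mathcal F')=\|\Phi(\mathcal F)-\Phi(\mathcal F')\|_F.$$
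The geodesic distance $d_g(\mathcal F,\mathcal F')$ is the infimum of the Euclidean lengths of piecewise smooth paths joining these two points inside $\Phi(\mathrm{Fl}(\boldsymbol n;d))$.

**Definition 2** (Distortion). For a map $f$ from $\mathrm{Fl}(\boldsymbol n;d)$ to a Hilbert space, $\operatorname{dist}(f)$ is the least $\Delta\in[1,\infty]$ such that, after rescaling $f$,
$$d_g(\mathcal F,\mathcal F')/\Delta\le\|f(\mathcal F)-f(\mathcal F')\|\le d_g(\mathcal F,\mathcal F')\quad\text{for all }\mathcal F,\mathcal F'.$$

Chords and arcs agree to first order, so $\operatorname{dist}(\Phi)=\sup d_g/d_{\mathcal{FL}}$.

**Example 2.1** (Demoting one mode). Let $A=\operatorname{diag}(\rho_0,\dots,\rho_L)$ with $1>\rho_0>\dots>\rho_L>0$. Obtain $A'$ by replacing $\rho_0$ with $\rho_L/2$. The two persistence-ordered flags differ by a cyclic shift of the coordinates, and $d_{\mathcal{FL}}^2=L$. Each subspace could reach its target by a quarter turn, but these turns cannot all be made while the subspaces stay nested. Indeed, Lemma 2 gives $d_g^2\ge L(\log L-3/2)$.

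### 2.2 A LOWER BOUND FOR EVERY EMBEDDING

A different feature map might separate the pair in Example 2.1 correctly. No map can do so for all pairs.

**Theorem 1** (Every embedding distorts flags). *Let $L\ge2$, and suppose every layer has dimension at least the integer $h\ge1$. Every map $f$ from $\mathrm{Fl}(\boldsymbol n;d)$ to a Hilbert space satisfies*
$$\operatorname{dist}(f)^2\ \ge\ \Big(1-\frac{\log L}{2\log(Lh)}\Big)\log L-10\ \ge\ \tfrac12\log L-10.$$

*Proof sketch.* A determinant argument shows that powers of a cyclic shift move a flag far in geodesic distance. These powers lie on a torus. Because its frequencies are integers, a Lipschitz map cannot separate all the powers by that much. Details are in secs. B and C. □

**Remark 1** (Kernels). By Schoenberg (1938), a metric $\rho$ embeds isometrically in a Hilbert space exactly when $\exp(-\gamma\rho^2)$ is positive definite for every $\gamma>0$. Theorem 1 therefore applies to every replacement for $d_{\mathcal{FL}}$ that keeps this kernel property.

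### 2.3 WHAT THE CHORDAL DISTANCE MISSES

Put $p_{ab}=\operatorname{tr}(P_aP'_b)\ge0$, and view it as mass jumping between layers $a$ and $b$. Then
$$d_{\mathcal{FL}}^2=\tfrac12\sum_{a,b}|a-b|\,p_{ab}.$$
For complete coordinate flags this is half of Spearman's footrule (Diaconis & Graham, 1977). It records the lengths of the jumps and ignores their directions.

**Definition 3** (Currents). For $m\in\{1,2,4,\dots\}$, the *current* through level $\ell$ at scale $m$, and the *total current*, are
$$J_m(\ell)=\sum_{\substack{a<\ell\le b\\ b-a\le m}}(p_{ab}-p_{ba}),\qquad w(\mathcal F,\mathcal F')=\sum_m\sum_{\ell=1}^L|J_m(\ell)|.$$

Only scales $m<L$ contribute. In Example 2.1, $|J_m(\ell)|=1$ at every level and every such scale.

**Theorem 2** (A formula for geodesic distance). *There are universal constants $c_1,c_2>0$ such that any two flags of the same signature satisfy*
$$c_1\,(d_{\mathcal{FL}}^2+w)\ \le\ d_g^2\ \le\ c_2\,(d_{\mathcal{FL}}^2+w).$$

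*Proof sketch.* The determinant argument, localized to intervals of levels, gives the lower bound. For the upper bound, we approximate a rotation between the flags by a banded orthogonal matrix at each scale. The currents control the errors. We then perform the corrections at all scales simultaneously. Details are in secs. B and D. □

Given nested orthonormal bases, the formula takes $O(dn_L^2)$ operations. One matrix product gives $p_{ab}$ for $a,b<L$, the row and column sums give the remaining entries, and running sums give the currents.

### 2.4 OPTIMALITY OF THE PROJECTOR EMBEDDING

Each scale contributes at most $d_{\mathcal{FL}}^2$ to $w$, so Theorem 2 already matches the order in Theorem 1. The constant can also be determined.

**Theorem 3** (Distortion of the projector embedding). *As $L\to\infty$, uniformly in $\boldsymbol n$ and $d$,*
$$\operatorname{dist}(\Phi)=(1+o(1))\sqrt{\log L}.$$

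*Proof sketch.* At most scales, the currents are nearly integer and nearly constant over long intervals. Disjoint cyclic shifts reproduce them at the optimal cost. Theorem 2 shows that the remaining distance has lower order. Details are in sec. E. □

Combining Theorems 1 and 3, and letting $h\to\infty$ for the second assertion, gives the following.

**Corollary 1** (Room for improvement). *As $L\to\infty$, we have $\operatorname{dist}(\Phi)\le(\sqrt2+o(1))\operatorname{dist}(f)$, uniformly over signatures and Hilbert space embeddings $f$. Moreover,*
$$\sup_{\boldsymbol n,d}\ \inf_f\ \operatorname{dist}(f)=(1+o(1))\sqrt{\log L}.$$

**Remark 2** (Other Riemannian metrics). If a Riemannian distance $\rho$ satisfies $d_{\mathcal{FL}}\le\rho\le\Delta\,d_{\mathcal{FL}}$, comparing path lengths gives $\rho\ge d_g$. Hence $\Delta\ge\operatorname{dist}(\Phi)$. No other Riemannian metric is closer to the chordal distance.

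## 3 CONCLUSION

Flattening $L$ nested subspaces distorts their induced geometry by a factor of order $\sqrt{\log L}$. The loss comes from net transport between levels, which is easy to compute. No Hilbert space embedding can account for it with bounded distortion, and stacking projectors is asymptotically the best worst-case choice.

**Limitations and future work.** The results concern a fixed signature and the metric induced by $\Phi$. They make no claim about the distortion of the canonical metric. For $L=3$, as in the experiments of Anonymous (2027), they give only a dimension-free constant bound. For complete flags, the optimal leading constant remains undetermined between $1/\sqrt2$ and $1$.

## A NOTATION AND BASIC IDENTITIES

Logarithms are natural. Constants in $\lesssim$ and $O(\cdot)$ are universal, while those in $O_M(\cdot)$ may depend on $M$. The scale $m$ always ranges over powers of two. We set $P_a=0$ for $a\notin\{0,\dots,L\}$.

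**Energy.** Fix $\mathcal F$ and an orthonormal *adapted basis*, each of whose vectors lies in a layer. With $[X,Y]=XY-YX$, put
$$\mathcal E(X)=\tfrac12\sum_{\ell}\|[X,\Pi_\ell]\|_F^2=\tfrac12\sum_{a,b}|a-b|\,\|P_aXP_b\|_F^2.$$
Write $\mathcal F'=U\mathcal F$ with $U$ orthogonal, and $\delta=d_{\mathcal{FL}}(\mathcal F,\mathcal F')$. Then $p_{ab}=\|P_aUP_b\|_F^2$ and $\delta^2=\mathcal E(U)$. Both distances are invariant under $O(d)$.

A path $U(t)\mathcal F$ has squared speed $\mathcal E(X(t))$, where $X(t)=U(t)^\top\dot U(t)$. Every path from $\mathcal F$ has this form with $U(0)=I$. Therefore
$$d_g(\mathcal F,\mathcal F')^2=\inf\int_0^1\mathcal E(X(t))\,dt.\tag{1}$$

**Currents.** Row $a$ and column $a$ of $(p_{ab})$ both sum to $\operatorname{rank}P_a$. The mass crossing level $\ell$ in each direction is $\frac12\|\Pi_\ell-\Pi'_\ell\|_F^2$. Hence
$$\|J_m\|_1\le\delta^2,\qquad J_m=0\ \text{ for }m\ge L.\tag{2}$$
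At scale $m$, partition $\mathbb Z$ into intervals $\mathcal I_j=[jm,(j+1)m)$ and define
$$q_{ij}=\sum_{a\in\mathcal I_i,\,b\in\mathcal I_j}p_{ab},\qquad \nu_{m,j}=q_{j,j+1}-q_{j+1,j},\qquad \tau_m=\sum_{|a-b|>m}p_{ab}.$$
We will use
$$\sum_m m\tau_m\le4\delta^2,\qquad \sum_\ell|J_m(\ell+1)-J_m(\ell)|\le2\tau_m,\qquad \sum_j|\nu_{m,j}-J_m((j+1)m)|\le\tau_m.\tag{3}$$
The first bound is a geometric sum. For the second, equality of row and column sums gives $J_m(\ell+1)-J_m(\ell)=\sum_{|b-\ell|>m}(p_{b\ell}-p_{\ell b})$. In the third, each difference involves only jumps longer than $m$ between $\mathcal I_j$ and $\mathcal I_{j+1}$. Together they yield
$$\sum_{m,j}\sum_{\ell\in\mathcal I_j}|J_m(\ell)-\nu_{m,j}|\le12\delta^2.\tag{4}$$

## B WINDING FORCES LONG PATHS

For a real function $\varphi$, put $D=\sum_ae^{\mathrm i\varphi(a)}P_a$ and $D'=\sum_ae^{\mathrm i\varphi(a)}P'_a$.

**Lemma 1** (Determinant obstruction). *For any path from $\mathcal F$ to $\mathcal F'$, the eigenvalues of $D^*D'$ have real arguments $\alpha_1,\dots,\alpha_d$ with*
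$$\sum_j\alpha_j=0,\qquad \sum_j\alpha_j^2\le\int_0^1\|[X(t),D]\|_F^2\,dt.$$

*Proof.* The matrices $D^*U(t)DU(t)^\top$ have determinant one. They join $I$ to $D^*D'$ in $SU(d)$ with speed $\|[X(t),D]\|_F$. The Frobenius metric on $SU(d)$ is bi-invariant, so a shortest such path is $e^{\mathrm itH}$ with $H$ Hermitian and traceless. Take the eigenvalues of $H$ and apply Cauchy–Schwarz. □

**Lemma 2** (Many short steps, few returns). *Let $U$ be a signed permutation of the adapted basis, with $\delta>0$. Suppose at most $k$ vectors move to a lower layer, and none moves up by more than $r$ layers. Then*
$$d_g(\mathcal F,U\mathcal F)^2\ge\delta^2\Big(\log\frac{\delta^2}{kr}-\frac32\Big).$$

*Proof.* We may assume $\delta^2>kr$. Upward and downward displacements have equal sums, so each sum is $\delta^2$. Take $\varphi(a)=\theta a$ with $0<\theta\le\pi/r$, write $D_\theta$ for $D$, and put $c=\pi-r\theta$.

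A vector moving up by $s\in[0,r]$ layers gives the eigenvalue $e^{-\mathrm is\theta}$. Since $0\le c+s\theta\le\pi$, every argument $\alpha$ of this eigenvalue satisfies
$$(\alpha-c)^2-c^2\ge(c+s\theta)^2-c^2\ge2cs\theta.$$
For the at most $k$ other eigenvalues, the left side is at least $-\pi^2$. Summing and using $\sum\alpha_j=0$, Lemma 1 gives
$$\int_0^1\|[X(t),D_\theta]\|_F^2\,dt\ge2(\pi-r\theta)\theta\delta^2-\pi^2k.\tag{5}$$
The identity $\int_0^\infty|e^{\mathrm is\theta}-1|^2\theta^{-2}d\theta=\pi|s|$ implies $\int_0^\infty\|[X,D_\theta]\|_F^2\,\theta^{-2}d\theta=2\pi\mathcal E(X)$. Integrating (5) against $\theta^{-2}$ over $[\pi k/\delta^2,\pi/r]$ thus gives
$$2\pi\int_0^1\mathcal E(X(t))\,dt\ge2\pi\delta^2\log\frac{\delta^2}{kr}-3\pi\delta^2.$$
Now apply (1). □

**Lemma 3** (Currents are winding). *We have $w\lesssim d_g^2$. Moreover, if $(\mathcal F,\mathcal F'')$ has currents $J''_m$ and chordal distance $\delta''$, then*
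$$w(\mathcal F'',\mathcal F')\le\sum_m\|J_m-J''_m\|_1+O(\delta^2+\delta''^2).\tag{6}$$

*Proof.* For each $(m,j)$, let $\varphi(a)=2\pi(a-jm)/m$ on $\mathcal I_j$ and $\varphi=0$ elsewhere. Call the resulting matrix $D_{m,j}$. Let $\beta_{ab}$ be $\varphi(b)-\varphi(a)$, increased by $2\pi$ on $\mathcal I_j\times\mathcal I_{j+1}$ and decreased by $2\pi$ on $\mathcal I_{j+1}\times\mathcal I_j$.

Then $|\beta_{ab}|\le2\pi\min\{1,|a-b|/m\}$, and $\beta_{ab}=0$ unless $a$ or $b$ lies in $\mathcal I_j$. Two geometric sums give $\sum_{m,j}m\beta_{ab}^2\le32\pi^2|a-b|$. Thus, for every $X$,
$$\sum_{m,j}m\,\|[X,D_{m,j}]\|_F^2\lesssim\mathcal E(X).\tag{7}$$
Equality of row and column sums gives $\sum p_{ab}\beta_{ab}=2\pi\nu_{m,j}$, while $\sum p_{ab}\sin\beta_{ab}=\operatorname{Im}\operatorname{tr}(D_{m,j}^*D'_{m,j})$. From $|x-\sin x|\le x^2/2$ and (4),
$$\sum_{m,j}\sum_{\ell\in\mathcal I_j}\big|2\pi J_m(\ell)-\operatorname{Im}\operatorname{tr}(D_{m,j}^*D'_{m,j})\big|\lesssim\delta^2.\tag{8}$$

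In Lemma 1, $|\operatorname{Im}\operatorname{tr}(D^*D')|=|\sum(\sin\alpha_i-\alpha_i)|\le\frac12\sum\alpha_i^2$. Combining this with (7), (8) and (1) gives $w\lesssim\delta^2+d_g^2\lesssim d_g^2$.

For (6), apply (8) to all three pairs of flags and use
$$\operatorname{Im}\operatorname{tr}(D''^*D'-D^*D'+D^*D'')=\operatorname{Im}\operatorname{tr}\big((D''-D)^*(D'-D)\big).$$
Since $\|D'-D\|_F=\|[U,D]\|_F$, and similarly for $D''$, (7) shows that the absolute values of the right sides, weighted by $m$, sum to $O(\delta^2+\delta''^2)$. □

This proves the lower bound in Theorem 2.

## C THE OBSTRUCTION TO HILBERT SPACE EMBEDDINGS

**Lemma 4** (A Poincaré inequality for powers). *For every $C\in SO(d)$ and every $f$ of finite distortion,*
$$\sum_{k\ge1}\frac{d_g(\mathcal F,C^{2k}\mathcal F)^2}{k^2}\le\operatorname{dist}(f)^2\sum_{k\ge1}\frac{\mathcal E(C^k-C^{-k})}{k^2}.\tag{9}$$

*Proof. Step 1: integer frequencies.* For integers $u_j$ and angles $\theta_j\in[0,\pi]$, we claim
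$$\sum_{k\ge1}\frac{\sin^2(k\sum_ju_j\theta_j)}{k^2}\le\sum_{k\ge1}\frac{(\sum_ju_j\sin k\theta_j)^2}{k^2}.\tag{10}$$
Consider $v=\sum_ju_j\mathbf 1_{[0,\theta_j]}$ under the uniform distribution on $[0,\pi]$. By Parseval's identity for cosines, its variance is $2/\pi^2$ times the right side. Let $p$ be the fractional part of its mean $\sum u_j\theta_j/\pi$. Since $v$ is integer-valued, its variance is at least $p(1-p)$. The latter is the variance of $\mathbf 1_{[0,\pi p]}$, which by the same formula is $2/\pi^2$ times the left side.

*Step 2: restriction to a torus.* Write $C=\exp(\sum_j\theta_jK_j)$, where $\theta_j\in[0,\pi]$ and the $K_j$ generate unit-speed rotations of mutually orthogonal planes. Then $C^k-C^{-k}=2\sum_j\sin(k\theta_j)K_j$.

Normalize $f$ as in Definition 2 and put $R(x)=\exp(\sum_jx_jK_j)$. Let $\mu_u$ be the squared norms of the Fourier coefficients of the periodic function $x\mapsto f(R(x)\mathcal F)$. Parseval's identity gives
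$$\mathbb E_x\|f(R(x+y)\mathcal F)-f(R(x)\mathcal F)\|^2=4\sum_u\mu_u\sin^2\frac{\langle u,y\rangle}2.\tag{11}$$
The two flags on the left are at distance $d_g(\mathcal F,R(y)\mathcal F)\le\mathcal E(\sum y_jK_j)^{1/2}$. Replace $y$ by $ty$ and let $t\to0$. Fatou's lemma gives $\sum_u\mu_u\langle u,y\rangle^2\le\mathcal E(\sum y_jK_j)$. In particular,
$$4\sum_u\mu_u\Big(\sum_ju_j\sin k\theta_j\Big)^2\le\mathcal E(C^k-C^{-k}).$$
Taking $y=2k\theta$ in (11) instead gives
$$d_g(\mathcal F,C^{2k}\mathcal F)^2\le\operatorname{dist}(f)^2\cdot4\sum_u\mu_u\sin^2(k\langle u,\theta\rangle).$$
Sum with weights $k^{-2}$ and apply (10) to each $u$. □

*Proof of Theorem 1.* We may assume $\log L\ge5$ and $\operatorname{dist}(f)<\infty$. Choose $h$ adapted basis vectors in each layer, and list these $n=(L+1)h$ vectors in order of their layers. Let $C$ shift the list cyclically upward and fix its orthogonal complement. Choose the sign of the wraparound entry so that $\det C=1$.

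*Step 1: the right side of (9).* For $k\le n/2$, exactly $\min\{k,\ell h,n-\ell h\}$ vectors cross level $\ell$ upward under $C^k$. Hence
$$k(L-2k/h)\le\mathcal E(C^k)\le kL.\tag{12}$$
For $k<n/2$, the off-diagonal supports of $C^k$ and $C^{-k}$ are disjoint, so $\mathcal E(C^k-C^{-k})\le2kL$. For every $k$ we have $\mathcal E(C^k)\le Ln/2$, so $\mathcal E(C^k-C^{-k})\le2Ln$. Therefore
$$\sum_k\frac{\mathcal E(C^k-C^{-k})}{k^2}\le\sum_{k<n/2}\frac{2L}k+\sum_{k\ge n/2}\frac{2Ln}{k^2}\le2L(\log(Lh)+5).$$

*Step 2: the left side.* Put $\lambda_k=\log\min\{L,Lh/k\}$. We claim
$$d_g(\mathcal F,C^k\mathcal F)^2\ge kL(\lambda_k-4).$$
This is trivial for $k>Lh/4$. Otherwise (12) gives $\mathcal E(C^k)\ge kL/2$. Lemma 2 applies with $r=\lceil k/h\rceil\le2\max\{1,k/h\}$ and yields $d_g^2\ge\mathcal E(C^k)(\lambda_k-3)$. The claim follows from (12), since $2x\log(1/x)\le1$ for $x=k/(Lh)$.

Put $\sigma=\log L-5$. Using $\lambda_{2k}\ge\lambda_k-1$ and comparing a decreasing sum with its integral, the left side of (9) is at least
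$$2L\sum_{k\ge1}\frac{(\lambda_k-5)_+}{k}\ge2L\big(\sigma\log h+\tfrac12\sigma^2\big).$$

*Conclusion.* Let $T=\log(Lh)$ and $G=(\log L\log h+\frac12\log^2L)/T$, so that $G\le T$. Since $\sigma\log h+\sigma^2/2\ge(G-5)T$,
$$\operatorname{dist}(f)^2\ge\frac{(G-5)T}{T+5}\ge G-10.$$
This is the stated bound. □

## D CONSTRUCTING SHORT PATHS

A matrix $X$ has *bandwidth* $s$ if $P_aXP_b=0$ whenever $|a-b|>s$. Bandwidths add under products. A matrix is *$s$-local* if it is block diagonal for a partition of the layers into intervals of length at most $s$.

**Lemma 5** (Orthogonal rounding). *Let $(Q_i)$ and $(\tilde Q_i)$ be families of orthogonal projectors, each summing to $I$, with $\operatorname{rank}Q_i=\operatorname{rank}\tilde Q_i$. For every orthogonal $U$, there is an orthogonal $V$ with $VQ_iV^\top=\tilde Q_i$ and*
$$\|U-V\|_F^2\le2\sum_{i\ne i'}\|\tilde Q_iUQ_{i'}\|_F^2.$$

*Proof.* Take the direct sum of orthogonal polar factors of the square blocks $\tilde Q_iUQ_i$. Their singular values lie in $[0,1]$, so $\operatorname{tr}(V^\top U)\ge\sum_i\|\tilde Q_iUQ_i\|_F^2$. Now use $\|U-V\|_F^2=2d-2\operatorname{tr}(V^\top U)$. □

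**Lemma 6** (Banded approximation). *For each scale $m$ there is an orthogonal $U_m$ of bandwidth $3m$ with*
$$\|U-U_m\|_F^2\lesssim\tau_m+\sum_j|\nu_{m,j}|.$$
*If $\hat\nu_{m,j}$ is an integer nearest to $\nu_{m,j}$, then also $\sum_j|\nu_{m,j}-\hat\nu_{m,j}|\lesssim\tau_m$.*

*Proof.* Drop the subscript $m$. Put $E_j=\sum_{a\in\mathcal I_j}P_a$, $d_j=\operatorname{rank}E_j$ and $G_j=E_j+E_{j+1}$. Let $t_j$ be the sum of those $q_{ii'}$ with $|i-i'|\ge2$ and at least one index in $\{j-1,\dots,j+2\}$. Then $\sum_jt_j\le8\tau$.

*Step 1: an approximate projector.* Write $G_jU=A+B+R$, where $A=G_jUG_{j-1}$ and $B=G_jUG_{j+1}$. Then $\|R\|_F^2\le t_j$ and $AA^\top+BB^\top+RR^\top=G_j$.

Insert $I=E_{<j}+G_j+E_{>j+1}$ in the middle of $G_{j-1}U^\top UG_{j+1}=0$. This gives
$$\|A^\top B\|_F\le\|E_{<j}UG_{j+1}\|_F+\|E_{>j+1}UG_{j-1}\|_F\le2\sqrt{t_j}.$$
Thus the positive contraction $Z=AA^\top$ on the range of $G_j$ satisfies
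$$\operatorname{tr}(Z-Z^2)=\|A^\top B\|_F^2+\|A^\top R\|_F^2\le5t_j.$$
Since $d_j=\sum_iq_{ji}$, we also have
$$|\operatorname{tr}Z-d_j+\nu_j|=\Big|q_{j+1,j-1}-\sum_{|i-j|\ge2}q_{ji}\Big|\le t_j.$$
Rounding the eigenvalues of $Z$ to $0$ or $1$ changes its trace by at most $2\operatorname{tr}(Z-Z^2)$. Hence $|\nu_j-\hat\nu_j|\le11t_j$, which proves the second assertion.

*Step 2: splitting $G_j$.* Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $Z$. Let $G_j^-$ project onto its first $d_j$ eigenvectors, and put $G_j^+=G_j-G_j^-$. Then
$$x:=\sum_{i>d_j}z_i=\|G_j^+A\|_F^2,\qquad y:=\sum_{i\le d_j}(1-z_i)\ge\|G_j^-B\|_F^2.$$
In at least one of these sums every term is at most $1/2$, so $\min\{x,y\}\le10t_j$. Also $x-y=\operatorname{tr}Z-d_j$. Therefore
$$\|G_j^+UG_{j-1}\|_F^2+\|G_j^-UG_{j+1}\|_F^2\le21t_j+|\nu_j|.\tag{13}$$

*Step 3: matching the pieces.* Use this splitting for even $j$. For odd $j$, use the splitting obtained from $U^\top$, which satisfies (13) with $U^\top$ in place of $U$. The even pieces partition the rows of $U$, and the odd pieces partition its columns.

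Match $G_j^+$ with $G_{j+1}^-$ for every $j$. Both have rank $d_{j+1}$. Each unmatched block of $U$ lies in one of the remainders $R$, or is counted in (13) or its transposed version. The unmatched blocks thus have total squared norm $O(\tau+\sum|\nu_j|)$. Lemma 5 supplies $U_m$. Matched pieces lie within three consecutive intervals, so its bandwidth is $3m$. □

The next lemma adds a Frobenius estimate to the factorization of Gross et al. (2012).

**Lemma 7** (Two local factors). *An orthogonal $R$ of integer bandwidth $s\ge1$ is a product $ST$ of $2s$-local orthogonal matrices with $\|S-I\|_F,\|T-I\|_F\le3\|R-I\|_F$.*

*Proof.* Define $E_j$ and $G_j$ using intervals of length $s$. Both $R$ and $R^\top$ are block tridiagonal, so $E_{<j}\preceq RE_{\le j}R^\top\preceq E_{\le j+1}$. For even $j$ we can therefore write $RE_{\le j}R^\top=E_{<j}+\tilde E_j$, where $\tilde E_j\preceq G_j$ is a projector of the same rank as $E_j$. Put $\tilde E_{j+1}=G_j-\tilde E_j$. Then
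$$\|\tilde E_jE_{j+1}\|_F=\|E_{j+1}RE_j\|_F,\qquad\|\tilde E_{j+1}E_j\|_F=\|E_jRE_{j+1}\|_F.$$
Lemma 5, applied to the identity matrix, gives $S$ with $SE_iS^\top=\tilde E_i$ and $\|S-I\|_F^2\le2\|R-I\|_F^2$. For even $j$, the matrix $S$ commutes with $G_j$, and $T=S^\top R$ commutes with $E_{\le j}$. Both are therefore $2s$-local. Finally, $\|T-I\|_F=\|R-S\|_F\le3\|R-I\|_F$. □

**Lemma 8** (Moving all scales at once). *Let $T_0,\dots,T_n$ be orthogonal, with $T_i$ being $s_i$-local for $s_i=10\cdot2^{i/2}$. Then*
$$d_g(\mathcal F,T_n\cdots T_0\mathcal F)^2\lesssim\sum_is_i\|T_i-I\|_F^2.$$

*Proof.* Let $\Sigma_i$ be a diagonal sign matrix in the adapted basis, with exactly one $-1$ in each block of $T_i$ of negative determinant and none elsewhere. Such a block has eigenvalue $-1$, so $\|\Sigma_i-I\|_F\le\|T_i-I\|_F$. Taking logarithms blockwise gives $T_i=e^{X_i}\Sigma_i$, where $X_i$ is real, skew-symmetric and $s_i$-local, and
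$$\|X_i\|_F\le\tfrac\pi2\|T_i-\Sigma_i\|_F\le\pi\|T_i-I\|_F.$$

Put $V(t)=e^{tX_n}\Sigma_n\cdots e^{tX_0}\Sigma_0$. Diagonal signs fix $\mathcal F$, so $V(t)\mathcal F$ joins the required flags. We have $V^\top\dot V=\sum_iY_i$, where $Y_i$ is $X_i$ conjugated by the product of the factors to its right. Thus $\|Y_i\|_F=\|X_i\|_F$, and $Y_i$ has bandwidth $s_i+2\sum_{j<i}s_j\le6s_i$. Expanding the quadratic form $\mathcal E$,
$$\mathcal E\Big(\sum_iY_i\Big)\le3\sum_{i,j}\min\{s_i,s_j\}\|X_i\|_F\|X_j\|_F\lesssim\sum_is_i\|X_i\|_F^2,$$
because $\min\{s_i,s_j\}=2^{-|i-j|/4}\sqrt{s_is_j}$. □

*Proof of the upper bound in Theorem 2.* Lemma 5, applied to the layers, gives an orthogonal $U_{1/2}$ fixing $\mathcal F$ with $\|U-U_{1/2}\|_F^2\le4\delta^2$. Choose $K$ with $2^K>L$, so that Lemma 6 gives $U_{2^K}=U$. For $m=1,2,\dots,2^K$, the matrix $R_m=U_mU_{m/2}^\top$ has bandwidth $5m$, and $\mathcal F'=R_{2^K}\cdots R_2R_1\mathcal F$. By Lemma 6, (3) and (4),
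$$\sum_mm\|R_m-I\|_F^2\lesssim\delta^2+\sum_mm\Big(\tau_m+\sum_j|\nu_{m,j}|\Big)\lesssim\delta^2+w.$$
Factor $R_{2^k}=T_{2k+1}T_{2k}$ by Lemma 7, and apply Lemma 8. □

## E THE SHARP CONSTANT

Let $M$ be a large odd integer and $r$ a power of two. A *chain of scale $r$* is a list of $M$ adapted basis vectors, one from each of $M$ consecutive intervals $\mathcal I_j$ of length $r$.

**Lemma 9** (Shifting one chain). *There is a path of rotations, acting only on the span of a given chain, from $I$ to its cyclic shift up to signs, with*
$$\int_0^1\mathcal E(X(t))\,dt\le(1+\varepsilon_M)\,rM\log M.$$
*Either direction of shift is allowed. Here $\varepsilon_M$ depends only on $M$ and tends to zero.*

*Proof.* First consider the standard complete flag $\mathcal F_0$ in $\mathbb R^M$, with energy $\mathcal E_0$ and cyclic shift $C$. Fourier diagonalization gives a real skew-symmetric logarithm $H$ of $C$ with
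$$|H_{ab}|=\frac{\pi}{M\sin(\pi k/M)}\le\frac{M}{k(M-k)},\qquad k=|a-b|\ge1.$$
Let $X$ retain the entries with $k\le\mu:=M/\log M$, and put $N=\operatorname{diag}(0,\dots,M-1)$. There are $2(M-k)$ entries at distance $k$. Summing gives
$$\mathcal E_0(X)\le M\log M+O(M),\quad\|X\|_F^2\lesssim M,\quad\|X-H\|_F^2\lesssim\log M,\quad\|[N,X]\|_F^2\lesssim M\mu.$$
Duhamel's formula gives $\|e^X-C\|_F\le\|X-H\|_F$ and $\|[N,e^X]\|_F\le\|[N,X]\|_F$. Split the entries of $e^X$ into the ranges $k\le1$, $1<k\le\mu$ and $k>\mu$. Since $C$ vanishes on the middle range,
$$2\mathcal E_0(e^X)\le M+\mu\|e^X-C\|_F^2+\mu^{-1}\|[N,e^X]\|_F^2\lesssim M.$$

The pair $(e^X\mathcal F_0,C\mathcal F_0)$ therefore has squared chordal distance $O(M)$. Its currents satisfy both (2) and $\|J_m\|_1\le m\|e^{-X}C-I\|_F^2$. Hence
$$w\lesssim\sum_{m<M}\min\{M,m\log M\}\lesssim M\log\log M.$$
By Theorem 2, we can follow $e^{tX}$ with a path of length $O(\sqrt{M\log\log M})$ that ends at $C$ up to signs.

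Now transfer both paths to the chain. Its $a$th and $b$th vectors are at most $r(|a-b|+1)$ layers apart. A skew-symmetric $Y$ on its span thus satisfies
$$\mathcal E(Y)\le r\big(\mathcal E_0(Y)+\tfrac12\|Y\|_F^2\big)\le2r\,\mathcal E_0(Y).$$
Use the first bound on the first path and the second bound on the second path. Then reparametrize at constant speed. □

*Proof of Theorem 3.* For the lower bound, cyclically shift one vector from each layer. Then $\delta^2=L$, and Lemma 2 with $k=r=1$ gives $\operatorname{dist}(\Phi)^2\ge\log L-3/2$.

For the upper bound, take any pair $(\mathcal F,\mathcal F')$. Fix $M$ and a power of two $\Lambda\in[M\log M,2M\log M)$. The *base scales* are the numbers $r=1,\Lambda,\Lambda^2,\dots$ below $L$. Their number is $B\le1+\log L/\log M$. The *band* of $r$ consists of the scales $r\le m<\Lambda r$. The bands cover all scales $m<L$.

*Step 1: integer currents.* At each base scale $r$, partition $\mathbb Z$ into windows $Q$ made of $M$ consecutive intervals $\mathcal I_j$. Among the integers $\hat\nu_{r,j}$ belonging to $Q$, let $k_Q$ be one of least absolute value. Put $g_r=\sum_Qk_Q\mathbf 1_Q$.

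Since $|\hat\nu_{r,j}|\le2|\nu_{r,j}|$, (2) and (4) give $\|g_r\|_1\lesssim\delta^2$. The last two bounds in (3) and the second assertion of Lemma 6 give
$$\|g_r-J_r\|_1\le Mr\sum_Q\max_{\ell\in Q}|k_Q-J_r(\ell)|\lesssim Mr\tau_r.$$
For $m$ in the band of $r$, we also have $\|J_m-J_r\|_1\le\sum_{r<|a-b|\le\Lambda r}|a-b|p_{ab}$. Summing over base scales and using (2) and (3),
$$\sum_r\|g_r\|_1\le B\delta^2+O_M(\delta^2),\qquad\sum_r\sum_{r\le m<\Lambda r}\|g_r-J_m\|_1=O_M(\delta^2).\tag{14}$$

*Step 2: disjoint chains.* Row and column sums give $|\nu_{r,j}|\le\operatorname{rank}E_j$, and hence $|\hat\nu_{r,j}|\le\operatorname{rank}E_j$. We can therefore choose $|k_Q|$ disjoint chains in each window. The chains of scale $r$ use $\|g_r\|_1/r\lesssim\delta^2/r$ basis vectors.

Discard every chain that shares a vector with a chain chosen at a larger base scale. At scale $r$ this discards $O(\delta^2/(\Lambda r))$ chains. Define $\tilde g_r$ as $g_r$, but counting only surviving chains. Then
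$$\|\tilde g_r-g_r\|_1\lesssim\delta^2M/\Lambda\le\delta^2/\log M.\tag{15}$$

All surviving chains are disjoint. Shift each cyclically, in the direction for which its short steps carry current with the sign of $k_Q$. Call the resulting flag $\mathcal F''$. Each chain contributes at most $Mr$ to its squared chordal distance from $\mathcal F$, so $\delta''^2\lesssim B\delta^2$.

Run the paths of Lemma 9 simultaneously. Their energies add, so (14) gives
$$d_g(\mathcal F,\mathcal F'')^2\le(1+\varepsilon_M)\log M\sum_r\|g_r\|_1\le\big((1+\varepsilon_M)\log L+O_M(1)\big)\delta^2.\tag{16}$$

*Step 3: the remaining current.* A chain of scale $r$ has $M-1$ steps shorter than $2r$, and one return step whose length is strictly between $(M-2)r$ and $Mr$. Its contribution to $J''_m$ has $\ell^1$ norm at most $M\min\{m,r\}$ and vanishes for $m\ge Mr$. For $2r\le m\le(M-2)r$, it equals $\operatorname{sign}(k_Q)\mathbf 1_Q$ except at $2r$ or fewer levels. The band of $r$ contains only $O(\log\log M)$ other scales.

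Replace this contribution by $\operatorname{sign}(k_Q)\mathbf 1_Q$ throughout the band, and by zero outside it. The total $\ell^1$ error over all scales is $O(Mr\log\log M)$. There are $O(\delta^2/(Mr))$ chains per base scale and $O(\log M)$ scales per band. Together with (14) and (15), this gives
$$\sum_m\|J_m-J''_m\|_1\le\big(O(B\log\log M)+O_M(1)\big)\delta^2.$$
Since $d_{\mathcal{FL}}(\mathcal F'',\mathcal F')^2\lesssim B\delta^2$, (6) and Theorem 2 give a bound of the same form for $d_g(\mathcal F'',\mathcal F')^2$.

*Conclusion.* None of the constants depends on the flags, $\boldsymbol n$ or $d$. By (16) and the triangle inequality,
$$\limsup_{L\to\infty}\ \sup_{\boldsymbol n,d}\frac{\operatorname{dist}(\Phi)}{\sqrt{\log L}}\le\sqrt{1+\varepsilon_M}+O\!\left(\sqrt{\frac{\log\log M}{\log M}}\right).$$
Letting $M\to\infty$ completes the proof. □
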